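# Asymptotic least upper bound of truncation error of pivoted QR for binary and bounded integer matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncation error of a rank $k$ approximation by QR decomposition with pivoting (pivoted QR) can exceed that of singular value decomposition (SVD) by a factor of order $2^k\sqrt{n-k}$. Kawamura and Suda found the least upper bound of this ratio for real matrices and proposed to look for restrictions that reduce it. We determine how far it falls when the entries are bounded integers. Let $m\ge n>k$, $k\to\infty$ and $\log m=o(\log^2k)$. For $m\times n$ matrices with entries $0$ and $1$, the least upper bound is $k^{(1+o(1))\sqrt{k/2}}$. For integer entries of absolute value at most $M$, its logarithm is $(1+o(1))\sqrt{kL\log(k/L)}$ with $L=\log(M\sqrt{k+1})$, provided that $L\le k^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

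**Keywords** Error analysis · Pivoting · QR decomposition · Binary matrices · Kahan matrix

**Mathematics Subject Classification** 65F55 · 15A45 · 15B36

## 1 Introduction

### 1.1 Low-rank approximation

Let $A\in\mathbb R^{m\times n}$ and $m\ge n>k\ge1$. The smallest 2-norm error of an approximation of rank at most $k$ is

$$\mathrm{SVD}_k(A)=\sigma_{k+1}(A).$$

Pivoted QR [3] gives a cheaper approximation. At each step it chooses a column that is farthest from the span of the columns already chosen. This greedy method produces $A\Pi=QR$, where $\Pi$ is a permutation matrix, $Q^TQ=I_n$, and the upper triangular matrix $R=(r_{ij})$ has a nonnegative diagonal and satisfies

$$r_{ii}^2\ge\sum_{l=i}^j r_{lj}^2\qquad(1\le i\le j\le n).\tag{1}$$

Let $R_{3k}$ be the trailing block of $R$ of order $n-k$. Stopping after $k$ steps leaves the error

$$\mathrm{pivotQR}_k(A)=\|R_{3k}\|_2 .$$

Arithmetic is exact throughout, and logarithms are natural. All our bounds, upper and lower, hold however ties between pivots are broken.

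### 1.2 Truncation error of pivoted QR

Hong and Pan [11] showed that some choice of $k$ columns has error at most $\sqrt{k(n-k)+\min(k,n-k)}\,\mathrm{SVD}_k(A)$. The greedy choice can be exponentially worse, as Kahan's example [12] shows. Exponential upper bounds were given by Faddeev et al. [7] and by Gu and Eisenstat [9]. The exact constant is due to Kawamura and Suda.

**Theorem 1** [13] *The least upper bound of $\mathrm{pivotQR}_k(A)/\mathrm{SVD}_k(A)$ over all $A\in\mathbb R^{m\times n}$ of rank greater than $k$ is*

$$\sqrt{\frac{4^k-1}{3}(n-k)+1}.$$

The examples in [13] approach this value only as the scales of their rows separate without bound. That paper closes with the expectation that restrictions on the matrices will lower the bound significantly, and a related question is [2, Problem 4.1]. Since then, Chen et al. [4] have shown that pivoted QR can select superpolynomially ill-conditioned submatrices from matrices with orthonormal rows and low coherence. Gilles [8] has bounded the residual columns by the geometric mean of the leading singular values, which gives convergence rates when these values decay.

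We restrict the entries instead. Incidence data are binary, and count data and fixed-point data are bounded integers up to a common scale. For Gaussian elimination with complete pivoting, Edelman and Urschel [6] showed that binary matrices of order $14n^2$ have at least half the maximum growth of real matrices of order $n$. For conditioning, Alon and Vũ [1], extending a construction of Håstad [10], showed that the largest possible entry of the inverse of a binary matrix of order $n$ is $n^{(1/2+o(1))n}$ in absolute value. Thus a lower bound on $\sigma_{k+1}(A)$ alone cannot improve Theorem 1 for binary matrices. We know of no earlier estimate of the error ratio that is specific to this class.

For an integer $M\ge1$, put

$$K=k+1,\qquad L=\log(M\sqrt K),\qquad \Lambda=\log(K/L),\qquad F=\sqrt{KL\Lambda},\tag{2}$$

where $F$ is used only when $L\le K$. We show that $F$ is the leading term of the logarithm of the worst ratio for integer entries in $[-M,M]$, when $L\le K^{1-\varepsilon}$ and $\log m=o(\log^2k)$. For $M=1$ we have $F\sim\sqrt{k/2}\,\log k$. The restriction therefore removes the exponential growth, but it does not give a polynomial bound.

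Section 3 proves an explicit upper bound, and Sect. 4 constructs matching examples. Section 5 shows that the bound for integer matrices must depend on $m$. The results are collected in Theorem 2 in Sect. 6.

## 2 Preliminaries

We write $(\mathbf x,\mathbf y)$ for the inner product, $\|\mathbf x\|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. Following [13], we put

$$\mathrm{resi}(G,H)=H-GG^\dagger H.$$

Residuals can be taken in stages [13, Lemma 4]. Hence, once the columns of $G$ have been chosen from $(G\ \ H)$, the greedy method continues as it would on $\mathrm{resi}(G,H)$.

The first two lemmas are standard reductions.

**Lemma 1** *Let $\mathrm{rank}(A)>k$. Write the leading $K\times K$ block of $R$ as $DU$, where $D=\mathrm{diag}(d_1,\dots,d_K)$ and $U$ is unit upper triangular. Then $d_1\ge\dots\ge d_K>0$ and*

$$\mathrm{pivotQR}_k(A)\le\sqrt{n-k}\,\|U^{-1}\|_2\,\mathrm{SVD}_k(A).$$

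*Proof* The ordering of the $d_i$ follows from (1). By (1), every column of $R_{3k}$ has norm at most $d_K$. Thus $d_K>0$ and $\|R_{3k}\|_2\le\sqrt{n-k}\,d_K$. Deleting columns does not increase singular values, so $\sigma_K(A)\ge\sigma_K(DU)\ge d_K/\|U^{-1}\|_2$. □

**Lemma 2** *Let $A$ have $K$ linearly independent columns, and suppose that the greedy method chooses the $K$th column last. Let $\mathbf x\in\mathbb R^K$ have $x_K=1$, and let $A\mathbf x$ be orthogonal to the first $k$ columns. Then*

$$\mathrm{pivotQR}_k(A)\ge\|\mathbf x\|\,\mathrm{SVD}_k(A).$$

*The inequality remains true if zero rows and zero columns are appended to $A$.*

*Proof* The vector $A\mathbf x$ is the residual of the last column, so $\mathrm{pivotQR}_k(A)=\|A\mathbf x\|\ge\sigma_K(A)\|\mathbf x\|$. Zero rows and columns change neither the first $K$ pivots nor the two errors. □

Next, we recall a family of well-conditioned binary matrices.

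**Lemma 3** [14] *For every prime $p\equiv3\pmod4$, there is $S_p\in\{0,1\}^{p\times p}$ with*

$$S_p^TS_p=\frac{p+1}{4}\,(I_p+\mathbf 1\mathbf 1^T).$$

*In particular, the smallest singular value of $S_p$ is at least $\sqrt p/2$.*

This matrix comes from Paley's Hadamard matrix of order $p+1$. Normalize its first row and column to ones, delete them, and replace $1$ by $0$ and $-1$ by $1$.

We call such primes *admissible*. The number of admissible primes up to $x$ is $\frac12\mathrm{Li}(x)+O(x/\log^3x)$ [5, Chap. 20]. Hence, for large $x$, every subinterval of $[2,x]$ of length $x/(2\log x)$ contains one.

## 3 Evaluation from above

We use the notation of Lemma 1. The next lemma shows that back substitution can produce large growth only where the pivots decrease.

**Lemma 4** *Let $\|U\mathbf x\|_\infty\le1$, and put $X_i=1+\sum_{j=i}^K|x_j|$ for $1\le i\le K+1$. For $1\le a\le b\le K$ and $h=b-a+1$,*

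$$X_a\le(h+1)\exp\left(\sqrt{2h\log(d_a/d_b)}\right)X_{b+1}.$$

*Proof* For $i\le j\le K$, let $\nu_{ij}=(\sum_{l=i}^jr_{lj}^2)^{1/2}$. Then $\nu_{ii}=d_i$, and (1) gives $0<\nu_{ij}\le d_i$. For $i<j$, let $c_{ij}=|r_{ij}|/\nu_{ij}$, so that $\nu_{i+1,j}=\nu_{ij}(1-c_{ij}^2)^{1/2}$. Fix $\lambda>0$ and define

$$\Phi_i=\sum_{j=i}^b|x_j|\,\nu_{ij}^{-\lambda}\quad(a\le i\le b),\qquad\Phi_{b+1}=0.$$

The entries of $U$ have absolute value at most $1$. Therefore the $i$th row of $U\mathbf x$ gives

$$|x_i|\le X_{b+1}+\sum_{j=i+1}^b\frac{|r_{ij}|}{d_i}|x_j|.$$

Multiply this by $d_i^{-\lambda}$, and use $d_i\ge d_b$ and $|r_{ij}|d_i^{-1-\lambda}\le c_{ij}\nu_{ij}^{-\lambda}$. We obtain

$$\Phi_i\le d_b^{-\lambda}X_{b+1}+\sum_{j=i+1}^b(1+c_{ij})(1-c_{ij}^2)^{\lambda/2}\,|x_j|\,\nu_{i+1,j}^{-\lambda}.$$

For $0\le c<1$ we have $(1+c)(1-c^2)^{\lambda/2}\le e^{c-\lambda c^2/2}\le e^{1/(2\lambda)}$. Thus

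$$\Phi_i\le d_b^{-\lambda}X_{b+1}+e^{1/(2\lambda)}\Phi_{i+1}.$$

Iterating from $i=b$ down to $i=a$ gives

$$X_a-X_{b+1}\le d_a^\lambda\Phi_a\le h\exp\left(\frac h{2\lambda}+\lambda\log\frac{d_a}{d_b}\right)X_{b+1}.$$

Taking the infimum over $\lambda>0$ proves the lemma. □

Integer entries limit the total decrease of the pivots.

**Lemma 5** *Let $A$ have integer entries in $[-M,M]$ and rank greater than $k$. With $N=M\sqrt K$,*

$$\sum_{i\le K:\ d_i\le N}\log\frac N{d_i}\le KL.$$

*Proof* The first $K$ columns of $A\Pi$ contain a nonsingular $K\times K$ submatrix $A_0$. Let $d_i^0$ be the distance from the $i$th column of $A_0$ to the span of the preceding columns. Deleting rows does not increase this distance, and the columns of $A_0$ have norm at most $N$. Hence

$$\prod_{i=1}^K\min(d_i,N)\ge\prod_{i=1}^Kd_i^0=|\det A_0|\ge1.$$

Take logarithms and use $\log N=L$. □

In Lemma 5, a decrease at one step is counted once for every later pivot. These weights produce a harmonic sum, which is the source of the factor $\Lambda$ in $F$.

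**Proposition 1** *Let $m\ge n>k\ge1$ and $L\le K$. If $A$ has integer entries in $[-M,M]$, then*

$$\mathrm{pivotQR}_k(A)\le\sqrt{n-k}\,\exp\left(F+8\sqrt{KL}+\sqrt{K\log(m/K)}\right)\mathrm{SVD}_k(A).$$

*Proof* Both errors vanish if $\mathrm{rank}(A)\le k$, so let $\mathrm{rank}(A)>k$. Take any $\mathbf x$ with $\|U\mathbf x\|=1$. Since $\|\mathbf x\|\le X_1$, Lemma 1 reduces the claim to a bound on $\log X_1$. We start from $X_{K+1}=1$, divide the indices into intervals, and apply Lemma 4 to each.

The indices with $d_i>N$ form an initial interval, possibly empty. Since $d_1\le M\sqrt m$, this interval contributes at most

$$\log(K+1)+\sqrt{K\log(m/K)}\le\log2+2\sqrt{KL}+\sqrt{K\log(m/K)}.\tag{3}$$

Here we used $\log K\le2L\le2\sqrt{KL}$.

Let $h=\lceil\sqrt{KL}\rceil$. Working backward from $K$, cut the remaining indices, if there are any, into intervals $I_0,I_1,\dots,I_B$. Each has $h$ elements, except that $I_B$ may have fewer. Then $B\le K/h\le\sqrt{K/L}$.

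Lemma 4 with $a=b$ gives $X_a\le2X_{a+1}$. Thus $I_0$ contributes at most

$$h\log2\le(\sqrt{KL}+1)\log2.\tag{4}$$

For $s\ge1$, let $\Delta_s$ be the logarithm of the ratio of the first pivot in $I_s$ to the last. If $i\in I_t$, then $\log(N/d_i)\ge\sum_{s>t}\Delta_s$. Summing over $i$ and applying Lemma 5 gives

$$h\sum_{s=1}^Bs\Delta_s\le KL.$$

For $s\ge1$ we have $|I_s|+1\le K$. By the Cauchy–Schwarz inequality, $I_1,\dots,I_B$ together contribute at most

$$
\begin{aligned}
B\log K+\sum_{s=1}^B\sqrt{2h\Delta_s}
&\le2\sqrt{KL}+\Big(2KL\sum_{s=1}^B\frac1s\Big)^{1/2}\\
&\le2\sqrt{KL}+\sqrt{KL(2+\Lambda)}\\
&\le F+(2+\sqrt2)\sqrt{KL}.
\end{aligned}\tag{5}
$$

Finally, $KL\ge\log2$ implies $(4+\sqrt2+\log2)\sqrt{KL}+2\log2\le8\sqrt{KL}$. Adding (3), (4) and (5) completes the proof. □

## 4 Evaluation from below

Our example has the form $A=(G\ \ H)$, where $G$ contains almost all the columns. The greedy method chooses $G$ first, and $\mathrm{resi}(G,H)$ is then, in suitable orthonormal coordinates, a Kahan matrix whose angle varies from row to row.

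The use of a leading block to produce a prescribed trailing block follows the idea of Edelman and Urschel [6]. The use of Hadamard matrices to gain a factor of about $\sqrt K$ per column goes back to Håstad [10] and to Alon and Vũ [1]. Here we need two further properties. The gain must be divided in prescribed amounts among many orthogonal directions, with almost no loss against Lemma 5. The greedy method must also be forced to choose $G$ first. The next proposition provides both.

**Proposition 2** *Let $K$ exceed a sufficiently large absolute constant, and let $M\ge1$ be an integer. Let $q\le K/\log^4K$ be an admissible prime, and let $T_1,\dots,T_q\ge1$ satisfy*

$$\sum_{i=1}^q\log T_i\le(1-\delta)KL,\qquad\delta=(\log K)^{-1/2}.\tag{6}$$

*Then there are $\gamma>0$ and $\omega_i\in[K^{-2}T_i^{-1},\,T_i^{-1}]$ with the following property. For every $Z=(z_{it})\in\mathbb Z^{q\times q}$ with $|z_{it}|\le K^3$, there is $A=(G\ \ H)\in\{0,1,\dots,M\}^{K\times K}$, where $H$ has $q$ columns, such that*

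1. *$G$ has full column rank, and the first $K-q$ steps of the greedy method choose exactly its columns;*
2. *$\mathrm{resi}(G,H)=\gamma\,W\,\mathrm{diag}(\omega_1,\dots,\omega_q)\,Z$ for a matrix $W$ with $W^TW=I_q$.*

*Proof* **Step 1: parameters.** Choose admissible primes $p$ and $J$ with

$$\frac K2-\frac K{\log K}\le p\le\frac K2-\frac K{2\log K},\qquad\log^2K\le J\le2\log^2K.$$

Put $\beta=(p+1)/4$, so that $4\le K/9\le\beta\le K$.

Let $\ell_i$ be the least positive integer with $(\beta M^2)^{\ell_i}\ge T_i$. Set $\mu_{i0}=1$, and set $\mu_{ij}=M$ for $1\le j<\ell_i$. Let $\mu_{i\ell_i}$ be the least positive integer for which

$$P_i=\prod_{j=1}^{\ell_i}\beta\mu_{ij}^2$$

is at least $T_i$. Then $\mu_{i\ell_i}\le M$. If $\mu_{i\ell_i}=1$, the choice of $\ell_i$ gives $P_i\le\beta T_i$. Otherwise, the choice of $\mu_{i\ell_i}$ gives $P_i\le4T_i$. In both cases,

$$T_i\le P_i\le\beta T_i.\tag{7}$$

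Since $\log(\beta M^2)\ge2L-\log9$ and $2L\ge\log K$, (6) gives

$$\sum_{i=1}^q(\ell_i+1)\le2q+\frac K2\cdot\frac{1-\delta}{1-\log9/\log K}\le p.$$

We can therefore choose distinct columns $\mathbf s_{ij}$ of $S_p$ for $1\le i\le q$ and $0\le j\le\ell_i$. By Lemma 3, each has squared norm $2\beta$, and any two have inner product $\beta$.

**Step 2: the matrix $G$.** We name the coordinates of $\mathbb R^K$ as follows. There is a vector $\mathbf v$ of $p$ coordinates. For each $i=1,\dots,q$, there are coordinates

$$u_{ij}\quad(0\le j\le\ell_i+1),\qquad x_{ij},\ y_{ij},\ y'_{ij}\quad(0\le j<J).$$

Their total number is at most $2p+q+3qJ\le K$. The remaining coordinates are called spare. We use $x_{iJ}$ as another name for $u_{i1}$, and we identify a linear form with its column of coefficients.

For $1\le i\le q$ and $0\le j<J$, define

$$f_{ij}=x_{ij}+y_{ij},\qquad f'_{ij}=x_{ij}+y'_{ij},\qquad f''_{ij}=y_{ij}+y'_{ij}+x_{i,j+1}.\tag{8}$$

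Arrange these forms into vectors $\mathbf f,\mathbf f',\mathbf f''$ of length $qJ$. Let $S=S_q\otimes S_J$, whose smallest singular value is at least $\sqrt{qJ}/4$. The columns of $G_1$ are the $3qJ$ components of $S\mathbf f$, $S\mathbf f'$ and $S\mathbf f''$. No coordinate occurs twice within one of the three families in (8), so $G_1$ is binary.

The columns of $G_2$ are the spare coordinates, the $p$ components of

$$\mathbf v+\sum_{i=1}^q\sum_{j=0}^{\ell_i}\mu_{ij}u_{ij}\mathbf s_{ij},\tag{9}$$

and the forms

$$\sum_{j=0}^{\ell_i}\mu_{ij}u_{ij}\qquad(1\le i\le q),\tag{10}$$

$$\mu_{ij}(\mathbf s_{ij},\mathbf v)+u_{i,j+1}\qquad(1\le i\le q,\ 1\le j\le\ell_i).\tag{11}$$

The matrix $G=(G_1\ \ G_2)$ has $K-q$ columns and entries in $\{0,1,\dots,M\}$.

**Step 3: each column of $G_1$ has distance at least $\sqrt{qJ}/20$ from the span of the other columns of $G$.** Keep only the rows $x_{ij},y_{ij},y'_{ij}$ with $j<J$. Then $G_2$ vanishes and $G_1$ becomes a square matrix. It suffices to bound the smallest singular value of this matrix.

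Set $x_{iJ}=0$ in (8), and let $\alpha^2=\|\mathbf f\|^2+\|\mathbf f'\|^2+\|\mathbf f''\|^2$. Since $f_{ij}+f'_{ij}-f''_{ij}=2x_{ij}-x_{i,j+1}$, we have

$$\|\mathbf x\|\le\|\mathbf f+\mathbf f'-\mathbf f''\|\le\sqrt3\,\alpha,\qquad\|\mathbf y\|,\ \|\mathbf y'\|\le(1+\sqrt3)\alpha.$$

Hence $\|\mathbf x\|^2+\|\mathbf y\|^2+\|\mathbf y'\|^2\le25\alpha^2$. Multiplication by $S$ gives the bound $\sqrt{qJ}/20$.

**Step 4: each column of $G_2$ has distance at least $K^{-2}$ from the span of the other columns of $G$.** This is clear for a spare coordinate. For any other column of $G_2$, we find a vector of norm at most $K^2$ on which this form equals $1$ and all other forms of $G$ vanish.

Set $u_{i,\ell_i+1}=0$, and equate (9), (10) and (11) to $\boldsymbol\phi$, $\eta_i$ and $\chi_{ij}$, respectively. This is a square system for $\mathbf v$ and the $u_{ij}$ with $j\le\ell_i$. Take the inner product of (9) with $\mathbf s_{ij}$, and substitute (10) and (11). This gives

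$$\mu_{ij}u_{ij}=\frac{(\mathbf s_{ij},\boldsymbol\phi)}\beta-\sum_{t=1}^q\eta_t+\frac{u_{i,j+1}-\chi_{ij}}{\beta\mu_{ij}}\qquad(1\le j\le\ell_i).\tag{12}$$

If all right-hand sides of the system are zero, then (12), (10) and (9) show in turn that all unknowns vanish. Thus the system is nonsingular.

Now let one right-hand side be $1$ and the others $0$. By (12), $|\mu_{ij}u_{ij}|\le1+|u_{i,j+1}|/4$. Downward induction gives $|\mu_{ij}u_{ij}|\le2$ for $1\le j\le\ell_i$. Then $|u_{i0}|\le1+2\ell_i$ by (10). By (9), every entry of $\mathbf v$ has absolute value at most $1+\sum_i(4\ell_i+1)\le4K$.

Set the spare coordinates to zero, and set $x_{ij}=-y_{ij}=-y'_{ij}=2^{j-J}u_{i1}$. All forms (8) then vanish. The resulting vector has norm at most $4K^{3/2}\le K^2$, as required.

Steps 3 and 4 also show that $G$ has full column rank.

**Step 5: the kernel of $G^T$.** For each $i$, define $\mathbf w_i\in\mathbb R^K$ by

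$$x_{ij}=-y_{ij}=-y'_{ij}=2^j\quad(0\le j<J),$$

$$u_{i1}=2^J,\qquad u_{i,j+1}=\beta\mu_{ij}^2u_{ij}\quad(1\le j\le\ell_i),$$

$$u_{i0}=-\sum_{j=1}^{\ell_i}\mu_{ij}u_{ij},\qquad\mathbf v=-\sum_{j=0}^{\ell_i}\mu_{ij}u_{ij}\mathbf s_{ij},$$

with all other coordinates zero. The forms (8), (9) and (10) vanish on $\mathbf w_i$. Because $\sum_{j=0}^{\ell_i}\mu_{ij}u_{ij}=0$, we have

$$(\mathbf s_{ij},\mathbf v)=-\beta\mu_{ij}u_{ij},\qquad(\mathbf s_{tj},\mathbf v)=0\quad(t\ne i).\tag{13}$$

Hence the forms (11) vanish too, and $G^T\mathbf w_i=\mathbf 0$.

For $t\ne i$, the supports of $\mathbf w_t$ and $\mathbf w_i$ can meet only in the coordinates of $\mathbf v$. By (13), the two vectors are orthogonal. Thus the matrix $W$ with columns $\mathbf w_i/\|\mathbf w_i\|$ is an orthonormal basis of the kernel of $G^T$.

The vector $\mathbf w_i$ has $u_{i,\ell_i+1}=2^JP_i$. Moreover,

$$\sum_{j=0}^{\ell_i}|\mu_{ij}u_{ij}|\le\frac2\beta\sum_{j=1}^{\ell_i}u_{i,j+1}\le2^JP_i,$$

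so no coordinate exceeds $2^JP_i$ in absolute value. By (7),

$$2^JT_i\le\|\mathbf w_i\|\le K^2\,2^JT_i.$$

We take $\gamma=2^{-J}$ and $\omega_i=2^J/\|\mathbf w_i\|$. These numbers do not depend on $Z$.

**Step 6: the matrix $H$.** Write $|z_{it}|$ in binary. It has at most $1+3\log_2K<J/400$ digits. Whenever the digit of $2^j$ is $1$, put a $1$ in the $t$th column $\mathbf h_t$ of $H$: in row $x_{ij}$ if $z_{it}>0$, and in row $y_{ij}$ if $z_{it}<0$. All other entries are zero.

Then $(\mathbf w_i,\mathbf h_t)=z_{it}$. Since $\mathrm{resi}(G,H)=WW^TH$, assertion 2 follows. We also have

$$\|\mathbf h_t\|<\sqrt{qJ}/20.\tag{14}$$

Since $S$ is nonsingular, the range of $G_1$ contains all forms (8). Modulo this range, the forms $x_{ij}$ and $-y_{ij}$ equal $2^{j-J}u_{i1}$. So $\mathbf h_t$ equals $2^{-J}\sum_iz_{it}u_{i1}$ modulo this range, and

$$\|\mathrm{resi}(G_1,\mathbf h_t)\|\le2^{-J}K^{7/2}<K^{-2}.\tag{15}$$

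Suppose that only columns of $G$ have been chosen so far, and that some column of $G$ remains. If a column of $G_1$ remains, its residual is larger than that of every $\mathbf h_t$, by Step 3 and (14). Otherwise, all of $G_1$ has been chosen and a column of $G_2$ remains. Its residual is larger than that of every $\mathbf h_t$, by Step 4 and (15). In both cases the next pivot belongs to $G$, which proves assertion 1. □

It remains to choose the trailing block. Equality in the Cauchy–Schwarz step of (5) corresponds to $\Delta_s$ proportional to $s^{-2}$. Accordingly, we take the ratio of off-diagonal to diagonal entries roughly inversely proportional to the number of remaining steps.

**Proposition 3** *For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. If $m\ge n>k\ge k_0$ and $L\le K^{1-\varepsilon}$, then some $A\in\{0,1,\dots,M\}^{m\times n}$ of rank $k+1$ satisfies*

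$$\mathrm{pivotQR}_k(A)\ge\exp\left(F-2\sqrt{KL}\right)\mathrm{SVD}_k(A).$$

*Proof* Throughout, $K$ is large in terms of $\varepsilon$. We construct a $K\times K$ matrix and append zeros as in Lemma 2. The assumption gives $\varepsilon\log K\le\Lambda\le\log K$.

Choose an admissible prime $q$ with $K/(2\log^4K)\le q\le K/\log^4K$. With $\delta$ as in (6), put

$$g=2(1-\delta)\sqrt{KL/\Lambda},\qquad\Gamma=\log\left(1+\frac q{2g}\right).$$

Then $\sqrt K\le g\le K/4$. From

$$\frac q{2g}=\frac qK\cdot\frac{\sqrt\Lambda\,e^{\Lambda/2}}{4(1-\delta)}$$

we obtain

$$\frac\Lambda2-5\log\log K\le\Gamma\le\frac\Lambda2-1.\tag{16}$$

Set $\theta_1=1$, and for $1\le i<q$ define

$$c_i=\frac g{2g+q-i},\qquad\theta_{i+1}=\theta_i\sqrt{1-c_i^2-2/K}.$$

Note that $1/K\le c_i<1/2$.

We check (6) for $T_i=1/\theta_i$. The inequality $-\log(1-y)\le y+y^2$, valid for $0\le y\le1/2$, gives

$$
\begin{aligned}
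\sum_{i=1}^q\log T_i&\le\frac12\sum_{i=1}^{q-1}(q-i)\left(c_i^2+c_i^4+\frac4K\right)\\
&\le\frac12\sum_{j=1}^{q-1}\left(\frac{g^2}{2g+j}+\frac{g^4}{(2g+j)^3}\right)+q\\
&\le\frac{g^2}2\left(\Gamma+\frac18\right)+q.
\end{aligned}
$$

By (16), this is at most $g^2\Lambda/4+q=(1-\delta)^2KL+q\le(1-\delta)KL$.

Proposition 2 now provides $\omega_i\in[K^{-2}\theta_i,\theta_i]$. Let $Z$ be upper triangular with

$$z_{ii}=\lfloor K\theta_i/\omega_i\rfloor,\qquad z_{it}=-\lfloor Kc_i\theta_i/\omega_i\rfloor\quad(t>i).$$

Its entries have absolute value at most $K^3$. Let $A=(G\ \ H)$ be the corresponding matrix. Then $\mathrm{resi}(G,H)=K\gamma\,WV$, where

$$V=K^{-1}\mathrm{diag}(\omega_1,\dots,\omega_q)Z=\begin{pmatrix}a_1&-b_1&\cdots&-b_1\\&a_2&\cdots&-b_2\\&&\ddots&\vdots\\&&&a_q\end{pmatrix}$$

and

$$(1-1/K)\theta_i<a_i\le\theta_i,\qquad(c_i-1/K)\theta_i<b_i\le c_i\theta_i.$$

Consequently,

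$$a_i^2>(1-2/K)\theta_i^2=c_i^2\theta_i^2+\theta_{i+1}^2\ge b_i^2+a_{i+1}^2.$$

Repeating this inequality gives $a_i^2>b_i^2+\dots+b_{j-1}^2+a_j^2$ for $j>i$. Thus $A$ is nonsingular, and after $G$ the greedy method chooses the columns of $H$ in their natural order.

Define $\xi_q=1$ and $\xi_i=(b_i/a_i)\sum_{j>i}\xi_j$ for $i<q$. Then $V\boldsymbol\xi=a_q\mathbf e_q$ and

$$\sum_{i=1}^q\xi_i=\prod_{i=1}^{q-1}\left(1+\frac{b_i}{a_i}\right)\ge\prod_{i=1}^{q-1}\left(1+c_i-\frac1K\right).$$

Let

$$\mathbf x=\begin{pmatrix}-G^\dagger H\boldsymbol\xi\\ \boldsymbol\xi\end{pmatrix}.$$

Then $A\mathbf x=K\gamma a_qW\mathbf e_q$. This vector is orthogonal to the columns of $G$. Since $W^TH=K\gamma V$ is upper triangular, it is also orthogonal to the first $q-1$ columns of $H$. Hence Lemma 2 applies, and $\|\mathbf x\|\ge K^{-1/2}\sum_i\xi_i$.

Comparison with integrals gives $\sum_ic_i\ge g\Gamma-1/2$ and $\sum_ic_i^2\le g/2$. Using $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and then (16), we obtain

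$$
\begin{aligned}
\log\frac{\mathrm{pivotQR}_k(A)}{\mathrm{SVD}_k(A)}&\ge g\Gamma-\frac g4-\frac32-\frac12\log K\\
&\ge g(\Gamma-1)\\
&\ge(1-\delta)F-6g\log\log K.
\end{aligned}
$$

Since $\Lambda\le\log K$, we have $\delta F\le\sqrt{KL}$. Since $\Lambda\ge\varepsilon\log K$, we have $6g\log\log K\le\sqrt{KL}$ for large $K$. This proves the proposition. □

## 5 Matrices with many rows

Repeating a row has the same effect as scaling it, so a tall matrix can imitate a wide range of scales. The next example shows that the term $\sqrt{K\log(m/K)}$ in Proposition 1 has the correct order.

**Proposition 4** *Let $m\ge n>k$ and $4K^4\le m\le e^k$. Then some $A\in\{-1,0,1\}^{m\times n}$ of rank $k+1$ satisfies*

$$\mathrm{pivotQR}_k(A)\ge\frac{2^{\sqrt{k\log m}/4}}{2\sqrt K}\,\mathrm{SVD}_k(A).$$

*Proof* Choose a power of two $b$ with $2\sqrt{k/\log m}\le b<4\sqrt{k/\log m}$, and put $\tau=\lfloor k/b\rfloor$. Let $Y$ be Sylvester's Hadamard matrix of order $b\ge2$, so that $Y^TY=bI_b$ and $Y\mathbf 1=b\mathbf e_1$. Define $N_{\tau+1}=1$ and $N_s=\lfloor bN_{s+1}/(b-1)\rfloor+1$ for $s=\tau,\dots,1$. Then

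$$N_s+bN_{s+1}<bN_s,\qquad N_s\le(\tau+1)\left(\frac b{b-1}\right)^\tau\le Ke^{2k/b^2}\le K\sqrt m.\tag{17}$$

Take $\tau$ blocks of $b$ columns, followed by one final column. For $1\le s\le\tau$, the $s$th group of rows consists of $N_s$ copies of

$$\begin{pmatrix}O&Y&-\mathbf e_1\mathbf 1^T\end{pmatrix},$$

where $Y$ occupies the $s$th block of columns. Add one row with a $1$ in the final column and zeros elsewhere.

Suppose that the first $s-1$ blocks have been chosen. Projecting them out removes the first $s-1$ groups of rows. The residuals of the columns in block $s$ are then mutually orthogonal, with squared norm $bN_s$. Regard the final column as block $\tau+1$. A column in a block $t>s$ has squared residual at most

$$N_s+\dots+N_{t-1}+bN_t<bN_s,$$

by (17). Hence the blocks are chosen in order, and the final column is left with a residual of norm $1$.

Let $\mathbf x$ have entries $2^{\tau-s}/b$ in block $s\le\tau$ and final entry $1$. Its entries sum to $2^\tau$. Its image is the last unit vector, which is orthogonal to all columns except the final one.

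To reach $K$ columns, insert $k-b\tau$ columns at the front, each with two ones in two new rows of its own, and extend $\mathbf x$ by zeros. These columns are orthogonal to all others and have norm $\sqrt2$, so they are chosen before the final column. By (17), the number of rows is at most

$$kK\sqrt m+1+2k\le2K^2\sqrt m\le m.$$

Lemma 2 gives a ratio of at least $2^\tau/\sqrt K$, and $\tau\ge\sqrt{k\log m}/4-1$. □

## 6 Conclusion

For a set $\mathcal S\subset\mathbb R$, let $\rho_{\mathcal S}(m,n,k)$ be the least upper bound of $\mathrm{pivotQR}_k(A)/\mathrm{SVD}_k(A)$ over all $A\in\mathcal S^{m\times n}$ of rank greater than $k$. With the notation (2), the results are as follows.

**Theorem 2** *Fix $\varepsilon\in(0,1)$. Let $m\ge n>k$, where $k$ is sufficiently large in terms of $\varepsilon$. Let $M\ge1$ be an integer with $L\le K^{1-\varepsilon}$, and let $\{0,\dots,M\}\subseteq\mathcal S\subseteq\{-M,\dots,M\}$. Then*

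$$F-2\sqrt{KL}\le\log\rho_{\mathcal S}(m,n,k)\le F+8\sqrt{KL}+\sqrt{K\log(m/K)}+\tfrac12\log(n-k).$$

*As $k\to\infty$, the following statements hold.*

1. *If $\log m=o(\log^2k)$, then $\log\rho_{\mathcal S}(m,n,k)=(1+o(1))F$. In particular,*

$$\rho_{\{0,1\}}(m,n,k)=k^{(1+o(1))\sqrt{k/2}}.$$

2. *If $\mathcal S=\{-M,\dots,M\}$ and $m\le e^k$, then $\log\rho_{\mathcal S}(m,n,k)=\Theta\big(F+\sqrt{k\log m}\big)$.*

*Proof* The two inequalities are Propositions 3 and 1. Since $\Lambda\ge\varepsilon\log K$ and $2L\ge\log K$, we have $\sqrt{KL}=o(F)$ and $F\ge\sqrt{\varepsilon K/2}\,\log K$. This gives the first formula in statement 1. The second follows because $F\sim\sqrt{k/2}\,\log k$ when $M=1$.

The upper bound in statement 2 follows from $\log(n-k)\le\log m\le\sqrt{k\log m}$. For the lower bound, Proposition 3 suffices when $m<4K^4$, because then $\sqrt{k\log m}=O(\sqrt{KL})$. When $m\ge4K^4$, take the larger of the bounds in Propositions 3 and 4. □

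Proposition 1 also shows that the ratio is $e^{o(k)}$ whenever $\log(mM)=o(k)$. The exponential growth in Theorem 1 therefore requires, for integer matrices, either entries with $\Omega(k)$ bits or exponentially many rows.

## 7 Future work

Proposition 3 is an asymptotic result. The value of $k_0$ given by its proof is far beyond the reach of computation, and it would be useful to find small square binary matrices with a large ratio. For very tall matrices, Theorem 2 determines only the order of $\log\rho_{\mathcal S}$, and Proposition 4 uses the entry $-1$. We have not determined the leading constant in that range, or whether binary matrices attain the same order there.

## References

1. Alon, N., Vũ, V.H.: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A **79**, 133–160 (1997)
2. Amsel, N., et al.: Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394 (2026)
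3. Businger, P., Golub, G.H.: Linear least squares solutions by Householder transformations. Numer. Math. **7**, 269–276 (1965)
4. Chen, L., Liu, Z., He, W., Dong, B.: Iteris: agentic research loops for computational mathematics. arXiv:2606.02484 (2026)
5. Davenport, H.: Multiplicative Number Theory, 3rd edn. Springer, New York (2000)
6. Edelman, A., Urschel, J.: Some new results on the maximum growth factor in Gaussian elimination. SIAM J. Matrix Anal. Appl. **45**, 967–991 (2024)
7. Faddeev, D.K., Kublanovskaya, V.N., Faddeeva, V.N.: Solution of linear algebraic systems with rectangular matrices. Trudy Mat. Inst. Steklov. **96**, 76–92 (1968)
8. Gilles, M.A.: Convergence rates for pivoted QR and LU. arXiv:2607.26863 (2026)
9. Gu, M., Eisenstat, S.C.: Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. **17**, 848–869 (1996)
10. Håstad, J.: On the size of weights for threshold gates. SIAM J. Discrete Math. **7**, 484–492 (1994)
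11. Hong, Y.P., Pan, C.-T.: Rank-revealing QR factorizations and the singular value decomposition. Math. Comput. **58**, 213–232 (1992)
12. Kahan, W.: Numerical linear algebra. Can. Math. Bull. **9**, 757–801 (1966)
13. Kawamura, H., Suda, R.: Least upper bound of truncation error of low-rank matrix approximation algorithm using QR decomposition with pivoting. Jpn. J. Ind. Appl. Math. **38**, 757–779 (2021)
14. Paley, R.E.A.C.: On orthogonal matrices. J. Math. Phys. **12**, 311–320 (1933)
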